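# On the Price of Sorting in Irregular Gather and Scatter Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a fastest tree for an irregular gather or scatter operation is NP-hard, but takes polynomial time if the tree must respect the order of the processor ranks. A known heuristic therefore reranks the processors by decreasing block size before building an ordered tree. We determine how much this can lose on $p$ fully connected, one-ported processors with homogeneous transmission cost $\alpha+\beta m$ and indivisible blocks. The worst-case loss is $\Theta(\alpha\sqrt{\log p})$, whereas it can be $(1-o(1))\alpha\log p$ without reranking. The lower bounds let $\alpha/\beta$ grow with $p$, and we show that this is necessary. We then construct, offline and in $O(p\log p)$ operations, a non-ordered tree whose completion time exceeds the optimum by only $O(\alpha)$. The constant is large, but independent of $p$, the block sizes and the cost parameters. An additive error below $\alpha$ is NP-hard to achieve. Both constructions rest on one structural result: at the cost of 14 start-ups, the root can receive all blocks above any given size threshold before all other blocks.

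**Keywords:** Irregular collective operations, Gather and scatter trees, Rank reordering, Additive approximation, Lower bounds.

## 1 Introduction

In an irregular gather operation, a root processor collects data blocks of different sizes from all other processors. The scatter operation distributes such blocks. Combining blocks along a tree saves start-up latencies at the root, but the root may then have to wait for its children. The best compromise depends on the block sizes.

Träff [1] showed that the complexity of finding this compromise depends on an ordering constraint. Optimal *ordered* trees, which combine consecutively ranked blocks in rank order, can be found by dynamic programming. Finding optimal *non-ordered* trees is NP-hard. Every tree becomes ordered when its processors are renumbered in preorder, so the difficulty lies entirely in choosing a good virtual ranking.

The obvious candidate is the ranking by decreasing block size. It was proposed in [3] and is supported by the model experiments in [1]. We ask how far the best tree over the sorted ranking can be from the best tree of all, and whether a better ranking can be found as cheaply as by sorting.

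We use the fully connected, one-ported, homogeneous model of [1], with start-up latency $\alpha$, time per unit $\beta$, local copy cost $\gamma\le\beta$, and non-empty, indivisible blocks. The root may be given or freely chosen. Logarithms are binary. The results are the following.

- Over the sorted ranking, an ordered tree within $O\big(\alpha\sqrt{\ell}\big)$ of the non-ordered optimum can be built in linear time, where $\ell=\max(2,\lceil\log\min(p,\alpha/\beta)\rceil)$ (Theorem 1).
- This is tight. There are instances, with $\alpha/\beta$ growing with $p$, on which every ordered or weakly ordered tree over the sorted ranking loses $\Omega(\alpha\sqrt{\log p})$ (Theorem 2). Over a given ranking, the loss can be $(1-o(1))\alpha\log p$ (Proposition 2).
- A non-ordered tree within $C\alpha$ of the optimum, for an absolute constant $C$, can be built in linear time after sorting (Theorem 3). Unless P = NP, no polynomial time algorithm achieves $C<1$.

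### 1.1 Related work

The closest work is [1], from which we take the model, the tree classes and the hardness result. For $\gamma=\beta$ and a freely chosen root, the adaptive binomial trees of [2] are within $\lceil\log p\rceil\alpha$ of the optimum. We know of no better earlier guarantee against non-ordered trees. Proposition 2 shows that optimal ordered trees do not improve on it asymptotically.

Constructions based on sorting appear in [3, 4], and a reranking heuristic for irregular allgather in [5]. Yang [6] gives bandwidth-optimal schedules for irregular collectives on general networks with the latency set to zero, whereas the latency is our subject. Khuller and Kim [7] analyze a sorting heuristic and give an approximation scheme for a different problem, broadcast among processors of different speeds.

We use several standard ideas. These are the counting bound for merge trees [8], the square root trade-off of pipelining [11], the clustering of a tree into small pieces [10], and the rounding of a vertex of an assignment polyhedron [9].

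## 2 The Model and the Problems

Scatter trees have the same completion times as gather trees [1], so we only discuss gathering.

### 2.1 Network and trees

Let $P$ be a set of $p\ge2$ processors, where processor $i$ has a block of integer size $m_i\geq1$. We identify processors with their blocks. A message of $m$ units occupies sender and receiver for time $\alpha+\beta m$, with $\alpha,\beta>0$.

In a gather tree, each processor receives from its children one after the other. Unless it is the root, it then sends everything to its parent. A non-leaf processor $i$ also spends time $\gamma m_i$ on a local copy, where $0\le\gamma\le\beta$. Doing this copy first never increases the completion time [1, Proposition 2], and we assume that it is done first.

From now on **time is measured in units of $\alpha$**. The *weight* of block $i$ is $w_i=\beta m_i/\alpha$, and $w(S)$ is the total weight of a set $S$. With $\theta=\gamma/\beta$, sending $S$ takes time $1+w(S)$ and a local copy takes time $\theta w_i$. We write $\mathrm{Opt}_r$ for the least completion time of a tree over $P$ with root $r$, and $\mathrm{Opt}=\min_r\mathrm{Opt}_r$.

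For a given ranking, a tree is *weakly ordered* if each subtree spans an interval of ranks. It is *strongly ordered* if, in addition, every processor handles its children and its own block in rank order [1].

**Definition 1.** A tree is *sorted* if its non-root processors can be listed by non-increasing weight in such a way that the subtree of each child of the root spans an interval of the list.

**Discussion.** Sorted trees include all weakly and strongly ordered trees over a decreasing or increasing ranking, wherever the root is placed. Our lower bound holds for this whole class, and our upper bound uses only strongly ordered trees. As in [1], completion times include no charge for permuting the blocks back into their original order at the root. In running times, arithmetic operations on weights have unit cost.

### 2.2 Receive sequences

For a non-empty set $S$, let $G(S)$ be the least completion time of a tree over $S$ with any root. In particular $G(\{i\})=0$.

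**Definition 2.** A *receive sequence* for $S$ from time $t\geq0$ is a partition of $S$ into non-empty messages $Q_1,\dots,Q_k$, together with times $t_1,\dots,t_{k+1}$ such that
$$t_1\ge t,\qquad t_j\ge G(Q_j),\qquad t_{j+1}\ge t_j+1+w(Q_j)\qquad(1\le j\le k).$$
Message $Q_j$ *starts* at $t_j$, and the sequence *ends* at $t_{k+1}$. The earliest possible end is $F(t,S)$, with $F(t,\emptyset)=t$. The *error* of the sequence is $t_{k+1}-F(t,S)$.

A receive sequence describes the work of a processor outside $S$. Thus
$$\mathrm{Opt}_r=F(\theta w_r,P\setminus\{r\}),\qquad G(S)=\min_{i\in S}F(\theta w_i,S\setminus\{i\})\quad(|S|\ge2).$$

Whenever we construct a sequence, we also construct trees for its messages. If these trees are ready at times $g_1,\dots,g_k$, the earliest end of the sequence is
$$\max\Big\{\,t+\sum_{i=1}^k\big(1+w(Q_i)\big),\ \ \max_{j}\Big[g_j+\sum_{i=j}^k\big(1+w(Q_i)\big)\Big]\Big\}.\tag{1}$$
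By postponing messages, any sequence can be made *gap-free* without changing its end, meaning that $t_{j+1}=t_j+1+w(Q_j)$ for all $j$. Also,
$$F(t,S)\le F(t+d,S)\le F(t,S)+d\qquad(d\ge0).\tag{2}$$

**Lemma 1.** *Let $S$ be non-empty.*

(a) *If $\emptyset\ne U\subseteq S$ and $t\ge0$, then $G(U)\le G(S)\le F(t,S)$.*

(b) *$G(S)\ge\log|S|$ and $G(S)\ge w(S)-\max_{i\in S}w_i$.*

(c) *If $S$ is listed by non-increasing weight, a strongly ordered tree gathers it at its first processor by time $w(S)+\lceil\log|S|\rceil$, including that processor's local copy. The tree is built in $O(|S|)$ operations.*

*Proof:* (a) Given a receive sequence for $S$, let the root of the tree for $Q_1$ keep its data and receive $Q_2,\dots,Q_k$ itself. If $Q_1$ is a singleton, its local copy fits into the time of the omitted message. Hence $G(S)\le F(t,S)$.

For the other inequality, use induction on $|S|$ and delete one block from an optimal tree. If it is the root's block, apply the inequality just proved. Otherwise apply the induction hypothesis to the message containing it, omitting that message if it becomes empty.

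(b) The last message joins two trees that were complete at least one time unit earlier, so $|S|\le2^{G(S)}$ by induction. The second bound holds because the root receives all blocks but its own.

(c) This is the adaptive binomial construction of [2]. For a singleton, $\theta w_i\le w_i$. Otherwise, let $S_1$ be the first $\lceil|S|/2\rceil$ blocks and $S_2$ the others, so that $w(S_2)\le w(S_1)$. Both sets are gathered recursively by time $w(S_1)+\lceil\log|S|\rceil-1$. Then $S_2$ is sent to the root of $S_1$. $\square$

The next lemma reduces a freely chosen root to a given one.

**Lemma 2.** *Let $r^*$ have a largest block. A tree with root $r\ne r^*$ can be changed into a tree with root $r^*$ that is at most one time unit slower. Each message to the new root is either $\{r\}$ or an old root message with $r^*$ deleted. In particular, $\mathrm{Opt}_{r^*}\le\mathrm{Opt}+1$.*

*Proof:* Let $r^*$ receive $\{r\}$ and then the non-empty sets $Q_j\setminus\{r^*\}$. The first term of (1) grows by at most $1-(1-\theta)(w_{r^*}-w_r)\le1$, and it dominates the term for $\{r\}$. By Lemma 1(a), no other term grows. $\square$

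**Discussion.** In this model, nothing is gained by letting processors send several messages of whole blocks. Suppose that, as in a tree, a processor must do its local copy before it sends its own block together with others. Then every message $Q$ starting at time $t$ has $G(Q)\le t$. To see this by induction, restrict the messages previously received by the sender $i$ to a partition of $Q\setminus\{i\}$, move its copy to the front, and apply Lemma 1(a). The same argument at the root shows that no such schedule beats $\mathrm{Opt}_r$.

### 2.3 Lower bounds for small blocks

It takes time $\tau$ to collect weight 1 from blocks of weight $2^{-\tau}$. Such blocks therefore behave like data that are released at time $\tau$. We write $x^+=\max(x,0)$.

**Lemma 3.** *Let $\tau\ge0$.*

(a) *Suppose that every $U\subseteq S$ with $G(U)\le\tau$ has $w(U)\le J$. Then every $Q\subseteq S$ with $G(Q)\le t$ has $w(Q)\le2J+(t-\tau)^+$.*

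(b) *Let all blocks of $B$ have weight at most $2^{-\tau}$. In any receive sequence, $w(Q_j\cap B)\le2+(t_j-\tau)^+$. Moreover, the blocks of $B$ in all messages starting before $\tau$ have total weight less than 2.*

*Proof:* (a) We may assume $G(Q)>\tau$. Consider the root of an optimal tree for $Q$ at time $\tau$. Its own block and its completed messages form a set $U$ with $G(U)\le\tau$. The message in progress, if any, is another such set. All other messages are received between $\tau$ and $t$.

(b) By Lemma 1(b), part (a) applies to $B$ with $J=1$. By Lemma 1(a), $G(Q_j\cap B)\le t_j$ when this set is non-empty. This gives the first claim. The second follows from $w(Q_j\cap B)\le2^{t_j-\tau}$, since start times are at least 1 apart. $\square$

## 3 Linear Time Construction of Sorted Trees

All sets in this section are listed by non-increasing weight. A receive sequence is *ordered* if its messages are consecutive intervals from left to right, each gathered by a strongly ordered tree.

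### 3.1 Doubling

We say that $S$ is *released at* $\tau\ge0$ if $|U|\le2^\tau\max(1,w(U))$ for all $U\subseteq S$. This holds if $|S|\le2^\tau$. It also holds if all weights in $S$ are at least $2^{-\tau}$.

**Lemma 4.** *Let $S$ be released at $\tau$, and let $z\ge2$. In $O(|S|)$ operations one can build an ordered receive sequence for $S$ from time $\tau+z$ that ends by*
$$\tau+z+w(S)+\log\big(1+w(S)/z\big)+6 .$$

*Proof:* Receive the first four blocks individually. We are done unless a non-empty list $S'$ remains. Let $\mu$ be its largest weight and $\Delta=z/2+\mu$. The time is now at least $\tau+z+4+4\mu$.

Let $P_i$ be the shortest prefix of $S'$ of weight at least $\Delta(2^i-1)$, or all of $S'$ if there is none. For $i=0,1,\dots$, as long as $P_i\ne S'$, receive $P_{i+1}\setminus P_i$. This message is non-empty because $\Delta>\mu$. Its weight is at most $\Delta2^i+\mu$, so it has at most $2^{\tau+i}(\Delta+\mu)$ blocks. By Lemma 1(c), it is ready by
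$$\Delta2^i+\mu+\tau+i+\log(\Delta+\mu)+1\ \le\ \tau+(z+4\mu+1)+i+\Delta(2^i-1),$$
where we used $\log x\le x$.

The $i$ preceding messages from $S'$ take time at least $i+\Delta(2^i-1)$, so the receiver never waits. The total number of messages is at most
$$4+\lceil\log(1+w(S)/\Delta)\rceil\le\log(1+w(S)/z)+6 .\qquad\square$$

Doubling is nearly optimal when it starts late enough.

**Lemma 5.** *Let $S$ be released at $\tau\ge2$. If $t\ge2\tau$ and all weights in $S$ are at most $t$, then the sequence of Lemma 4 from time $t$ has error at most 9.*

*Proof:* Since $z=t-\tau\ge t/2$, the sequence ends by $t+w(S)+\log(1+w(S)/t)+7$.

Take an optimal gap-free sequence with $k$ messages and $t_1=t+d$. By Lemma 1(b), $w(Q_j)\le t_j+t$. Hence $t_j+t+1$ at most doubles with each message, and
$$t+w(S)\le2^k(2t+d+1)\le3t\cdot2^{k+d}.$$
Therefore $F(t,S)=t+d+k+w(S)\ge t+w(S)+\log(1+w(S)/t)-2$. $\square$

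### 3.2 Cutting the sorted list

Section 4 will show that the sorted order cannot be enforced everywhere at constant cost. It can, however, be enforced at any one place.

**Proposition 1.** *Let $A$ and $B$ be disjoint, with no block of $B$ heavier than any block of $A$. For all $t\geq0$,*
$$F\big(F(t,A),B\big)\le F(t,A\cup B)+14 .$$

*Proof:* Assume that both sets are non-empty. Let $\delta$ be the least weight in $A$, and let $\tau=\max(0,\log(1/\delta))$. Then $A$ is released at $\tau$.

Take an optimal gap-free sequence $Q_1,\dots,Q_k$ for $A\cup B$, ending at $T=t_{k+1}$. Let $Q_a$ be the first message with $t_a\ge\tau$, and set $a=k+1$ if there is none. Put $A'=A\cap(Q_a\cup\dots\cup Q_k)$ and $X=w(A')$.

If $a>1$, then $\tau>0$ and $\delta=2^{-\tau}$. By Lemma 3(b), the messages before $Q_a$ thus contain weight less than 2 from $B$. Hence
$$T\ge t_a+(k-a+1)+X+w(B)-2.\tag{3}$$

We claim that there is an index $b$ with $a\le b\le k+1$ such that
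$$t_b\le t_a+X\qquad\text{and}\qquad F(t,A)\le t^*:=t_a+X+(b-a)+11.\tag{4}$$
By Lemma 1(a), the sets $Q_j\cap A$ with $j<a$ can be received at their old times. If $A'$ is empty, this proves (4) with $b=a$.

Otherwise, let $U$ be a heaviest subset of $A'$ with $G(U)\le\tau$, and let $I=w(U)$. Singletons qualify, so $I\ge\delta$. By Lemma 1(a,b), any subset of $A'\cup B$ that can be gathered by time $\tau$ weighs at most
$$I+2^\tau\delta=I+\max(1,\delta)\le2I+1 .$$
Lemma 3(a) now gives $w(Q_j)\le t_j-\tau+4I+2$ for $a\le j\le k$. The numbers $y_j=t_j-\tau+4I+3$ therefore satisfy $y_{j+1}\le2y_j$.

Let $b$ be the last index with $t_b\le t_a+X$. Since $t_{k+1}>t_a+X$, we have $a\le b\le k$ and
$$y_a+X<y_{b+1}\le2^{b+1-a}y_a .$$
Put $z=t_a-\tau+I+2$. Then $y_a\le4z$, so $\log(1+X/z)\le b-a+3$.

Receive $U$ starting at $t_a$, which ends before $\tau+z$. Then receive $A'\setminus U$ by Lemma 4. This ends by
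$$\tau+z+(X-I)+(b-a+3)+6=t^*,$$
and (4) follows.

It remains to receive $B$ from time $t^*$. First receive $B\cap(Q_1\cup\dots\cup Q_{b-1})$ as a single message. By Lemma 1(a), it is ready by $t_b\le t^*$. Then receive $Q_j\cap B$ for $j=b,\dots,k$, which is ready by $t_j$. Empty messages are omitted. By (1) and (3), the sequence ends by
$$\max\{T,\ t^*+1+(k-b+1)+w(B)\}\le T+14 .\qquad\square$$

**Corollary 1.** *Split a sorted list into $n$ consecutive segments. Receive each segment from the time at which the sequence for the previous one ends, with errors $e_1,\dots,e_n$. The concatenated sequence has error at most $e_1+\dots+e_n+14(n-1)$.*

*Proof:* Use induction on $n$, with (2) and Proposition 1. $\square$

### 3.3 The construction

**Theorem 1.** *Let $\ell=\max(2,\lceil\log\min(p,\alpha/\beta)\rceil)$. Rank a given root $r$ first, and the other processors by non-increasing block size. Given this ranking, a strongly ordered tree with completion time at most $\mathrm{Opt}_r+8\sqrt\ell+27$ can be built in $O(p)$ operations.*

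*Proof:* The list of non-root blocks is released at $\ell$, since either $p\le2^\ell$ or all weights are at least $\beta/\alpha\ge2^{-\ell}$. Let $t=\theta w_r$ and $s=\sqrt\ell$. Let $H$ be the shortest prefix of weight at least $2\ell$, or the whole list if there is none.

Divide $H$ from the left into runs $R_1,\dots,R_k$, closing a run as soon as its weight reaches $s$. Then $k\le2s+1$. Since the list is sorted, a run of more than one block weighs less than $2s$. Gather each run by Lemma 1(c), and receive the runs in order.

The first term of (1) is $t+w(H)+k\le F(t,H)+k$. It dominates the terms for singleton runs. For any other run $R_j$, let $B$ be the union of the later runs and $\tau=\log(|R_j|/2s)$. We claim that
$$F(t,H)\ge\tau+w(B)-2 .$$
This is clear if $\tau\le0$. If $w(B)<2$, it follows from $F(t,H)\ge\log|H|$. Otherwise it follows from Lemma 3(b), because each block of $B$ weighs at most $2s/|R_j|=2^{-\tau}$.

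The term of (1) for $R_j$ is therefore at most
$$(2s+\log|R_j|+1)+2s+w(B)+k\ \le\ F(t,H)+6s+\log(2s)+4 .$$
So $H$ is received with error at most $8s+4$.

If blocks remain, the time is now at least $w(H)\ge2\ell$, and no remaining block is heavier than $w(H)$. By Lemma 5, they can be received with error at most 9. Corollary 1 adds 14. $\square$

**Discussion.** By Lemma 2, one more start-up covers the case of a freely chosen root. For fixed $\alpha/\beta$, the loss from sorting is bounded independently of $p$. An unbounded loss thus requires $\alpha/\beta$ to grow.

## 4 Lower Bounds for Ordered and Sorted Trees

### 4.1 Given ranks

We first record what can happen without reranking.

**Proposition 2.** *For every $\theta\in[0,1]$, there are ranked instances with arbitrarily large $p$ and $\alpha/\beta\le p$ for which $\mathrm{Opt}\le\log p+O(\log\log p)$, while every weakly ordered tree takes time at least $2\log p-O(\log\log p)$.*

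*Proof:* For an integer $K\ge2$, take $K^2$ *medium* blocks of weight $1/K$. Let each be followed in the ranking by $2^K$ *tiny* blocks of weight $1/(K^22^K)$. The sizes are integers for $\alpha/\beta=K^22^K$, and $\log p=K+O(\log K)$.

A medium root can receive the other medium blocks by time $K+O(\log K)$, using Lemma 4 with $\tau=\log K$ and $z=2$. The tiny blocks have total weight 1, and by Lemma 1(c) they are ready as one message at time $K+O(\log K)$. This gives the upper bound.

In a weakly ordered tree, at most $K$ messages to the root start before time $K$. Each is an interval of fewer than $2^K$ blocks, and so contains at most one medium block. At least $K^2-K-1$ medium blocks are thus received after time $K$. The completion time is at least $2K-2$. $\square$

### 4.2 Sorted ranks

A child that waits for its small blocks can use the time to collect larger ones. A good tree therefore shares the blocks of one size among several messages, each of which also contains smaller blocks. In a sorted tree, only one message to the root can cross the boundary between two sizes. The following instance makes this difference count many times.

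**Theorem 2.** *For every $\theta\in[0,1]$, there are instances with arbitrarily large $p$ and $\alpha/\beta\le p$, and a root $r^*$, such that every sorted tree with any root takes time at least $\mathrm{Opt}_{r^*}+\Omega(\sqrt{\log p})$.*

*Proof:* Let $n\ge2$ be even, $L=100n$ and $W=(7n+1)L$. Give $r^*$ weight $L$, and give a second processor $r'$ weight $Z=\max(1,\lceil(1-\theta)L\rceil)$. Then $Z\le L$ and $L\le\theta L+Z\le L+1$. For $i=0,\dots,n-1$, put $\sigma_i=7iL$ and add two classes of blocks:

- $A_i$ consists of blocks of weight $2^{-\sigma_i}$ and has total weight $3L$.
- $B_i$ consists of blocks of weight $2^{-\sigma_i-L}$ and has total weight $4L$.

All sizes are integers for $\alpha/\beta=2^{(7n-6)L}$, and $\alpha/\beta\le p\le2^{7nL}$. In particular, $n\ge\sqrt{(\log p)/700}$.

*A fast tree.* Let $r^*$ first receive $\{r'\}$. For each $i$ in turn, it then receives three messages. Each contains a third of $A_i$, and they contain weight $v=0$, $L$ and $3L$ of $B_i$, respectively.

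By Lemma 1(c), a third of $A_i$ is gathered by time $\sigma_i+L+\lceil\log L\rceil$. Its root then receives its share of $B_i$ by Lemma 4, with $\tau=\sigma_i+L$ and $z=\lceil\log L\rceil$. The message is therefore ready by $\sigma_i+L+v+\lambda$, where $\lambda=2\log L+7$. This message and all later ones have total weight $W-(\sigma_i+L+v)$. By (1),
$$\mathrm{Opt}_{r^*}\le W+3n+\lambda.\tag{5}$$

*Sorted trees.* An interval that contains a block of $A_i$ and a lighter block must contain the first block of $B_i$. Every sorted tree thus has the following property.

$(\ast)$ For each $i$, at most one message to the root contains both a block of $A_i$ and a lighter block.

The transformation of Lemma 2 preserves $(\ast)$, so at a cost of 1 we may assume that the root is $r^*$. Make its receive sequence gap-free, with $k$ messages and end $T$. Then $T\ge W+k$. We show that $T\ge W+7n/2$. For this we may assume that $T\le W+4n$, and it suffices to prove $k\ge7n/2$.

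Call the time interval $[\sigma_i,\sigma_i+7L)$ *period $i$*. Fix $i$, and number the messages starting at or after $\sigma_i$ as $1,2,\dots$. Let message $j$ start at $\sigma_i+s_j$. We treat $T$ as the start of a fictitious, empty last message. It lies in no period, since $T\ge W$.

Let $a_j$ be the weight in message $j$ from $A_i$, let $b_j$ be the weight from all lighter blocks, and let $y_j=a_j+b_j$. The blocks of $A_i$ and all lighter blocks weigh $W-L-\sigma_i$ in total. By Lemma 3(b), less than 2 of this weight is in messages starting before $\sigma_i$. Whatever has not been received before message $j$ must be received between $\sigma_i+s_j$ and $T$. With $\eta=4n+4\le L/16$, this gives the first of the inequalities
$$s_j+2\le L+\eta+y_1+\dots+y_{j-1},\qquad y_j\le s_j+2,\qquad b_j\le2+(s_j-L)^+.\tag{6}$$
The other two are instances of Lemma 3(b).

By induction, $y_j\le s_j+2\le2^{j-1}(L+\eta)$. Since $4(L+\eta)<7L$, at least three messages start in each period. We also obtain
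$$b_1\le\eta,\qquad b_2\le L+2\eta,\qquad b_3\le3L+4\eta .$$
Furthermore, $a_1+a_2+a_3\le3L$. By $(\ast)$, one of $a_2,b_2,a_3,b_3$ is zero.

- If $a_3=0$ or $b_3=0$, then $y_3\le3L+4\eta$, while $y_1+y_2\le3L+3\eta$.
- If $b_2=0$, then $y_1+y_2+y_3\le3L+b_1+b_3\le6L+5\eta$.
- If $a_2=0$, then $y_1+y_2\le2L+3\eta$, and (6) gives $y_3\le3L+4\eta$.

In every case $y_1+y_2+y_3\le6L+7\eta$, and hence $s_4+2\le7L+8\eta$.

Suppose that only three messages start in period $i<n-1$. Then message 4 is the first message of period $i+1$. Using primes for that period, we have $s_1'+2\le8\eta$. Now (6) gives successively
$$y_1'\le8\eta,\qquad y_2'\le L+9\eta,\qquad y_3'\le2L+18\eta,\qquad s_4'\le4L+36\eta<7L .$$
So at least four messages start in period $i+1$. Any two consecutive periods therefore contain at least seven starts, and $k\ge7n/2$.

Every sorted tree thus takes time at least $W+7n/2-1$. By (5), it loses at least $n/2-\lambda-1=\Omega(\sqrt{\log p})$. $\square$

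## 5 Non-Ordered Trees with Constant Additive Error

We cut the sorted list into at most five segments. By Corollary 1, each can be treated separately. The first is short enough to be solved exactly, and two are handled by doubling. The other two consist of very small blocks of small total weight. We begin with these.

### 5.1 Segments of very small blocks

We use the standard fact that an optimal vertex of a rational linear program, if one exists, can be found in time polynomial in its encoding length [12].

**Lemma 6.** *Let $\ell\ge2$ be an integer and $0\le t\le2\ell$. Let $S$ be a non-empty sorted list of at most $2^\ell$ blocks, each of weight at most $2/\ell$, with $w(S)\le3\ell$. A receive sequence for $S$ from time $t$ with error $O(1)$ can be built in $O(2^\ell)$ operations.*

*Proof:* Put $c=64$ and $T^*=F(t,S)$. Sending $S$ as one message shows that $T^*\le7\ell+1$.

A *plan* is a binary tree in which each inner node has a left and a right child. Its leftmost leaf $o$ represents the receiver. Its other leaves $v$ are *bins* with loads $x_v\ge0$. Let $x(u)$ be the total load below a node $u$. Given an end time $T$, the top node has *deadline* $T$, and both children $u'$ of a node $u$ have deadline
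$$D(u')=D(u)-1-x(\text{right child of }u).\tag{7}$$
At this time, the processor holding the data of the right child starts sending to the processor holding the data of the left child.

We show that a small plan describes an optimal sequence well enough. We then enumerate the small plans and fill them by linear programming.

*Step 1: A small plan.* Take an optimal receive sequence together with trees for its messages. Represent each transmission by an inner node, with the receiver's previous data on the left and the message on the right. This gives a plan with one block per bin and end time $T^*$. All deadlines are non-negative, and $D(o)\ge t$.

At each node that is not an ancestor of $o$, exchange the children if the right one is heavier. No deadline decreases. Since deadlines drop by at least 1 per level, a node $u$ has at most $2^{D(u)}$ leaves below it.

Call $u$ *heavy* if it is $o$, is an ancestor of $o$, or has $x(u)>c$. Call it *light* otherwise. If a heavy node has exactly one heavy child, this is its left child. Make two changes.

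1. Every heavy node other than $o$ that has no heavy child has weight in $(c,2c]$. Replace it by a bin containing all its blocks. Let $n_1$ be the number of these bins.
2. The heavy nodes with exactly one heavy child form at most $2n_1+1$ maximal paths. Divide each path into subpaths whose light children have total weight in $(c,2c]$, allowing one subpath per path with weight at most $c$. Contract each subpath into its top node. The right child of this node is a new bin containing all blocks of those light children.

There are at most $3\ell/c$ bins of weight above $c$, including the first $n_1$. The total number of bins is therefore $n\le9\ell/c+1$.

Contraction only removes start-ups from (7), so no retained node gets an earlier deadline. All deadlines lie in $[0,T^*]$, and still $D(o)\ge t$. A bin $v$ of the first kind has at most $2^{D(v)}$ blocks. A bin of the second kind with parent $u$ has at most $2^{D(u)}$ blocks. In both cases, the set $S_v$ of blocks in the bin satisfies
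$$w(S_v)\le2c,\qquad|S_v|\le2^{D(v)+2c+1}.\tag{8}$$

*Step 2: Enumeration.* We generate a list of candidates that includes the shape of this plan together with the integers $d_u=\lceil D(u)/c\rceil$.

For each $n$ there are at most $4^n$ shapes. List the bins from left to right, divide the prefix sums of their loads by $c$, and round down. Consecutive values differ by 0, 1 or 2, which gives at most $3^n$ possibilities.

These values determine, for each inner node $u$, an integer $K$ that differs by less than 1 from $x(\text{right child of }u)/c$. By (7), the common value $d_{u'}$ of the two children lies in
$$\{d_u-K-2,\ \dots,\ d_u-K+1\}.$$
This gives at most $4^n$ possibilities once the value at the top is chosen, and there are $O(\ell)$ choices for that value. We discard candidates with a value outside $[0,7\ell+1]$. Since $48^{9/64}<2^{0.8}$, the list has $O(\ell\,2^{0.8\ell})$ candidates.

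*Step 3: A linear program.* For $h=0,\dots,\ell$, let class $h$ consist of the blocks with weight in $(2^{-h-1},2^{-h}]$. Let $W_h$ be its total weight, rounded down to a multiple of $1/\ell$. The blocks in no class weigh at most $1/2$ in total.

For each candidate, introduce variables $T\geq0$ and $x_{vh}\ge0$, and put $x_v=\sum_hx_{vh}$. By (7), the deadlines are affine functions of these variables. Minimize $T$ subject to
$$D(o)\ge\lfloor t\rfloor,\qquad\sum_vx_{vh}=W_h\quad\text{for every class }h,$$
$$x_v\le2c,\qquad D(v)\ge c(d_v-1),\qquad\sum_h2^hx_{vh}\le2^{cd_v+2c+1}\quad\text{for every bin }v .$$

For the candidate from Step 1, this program is feasible with $T=T^*$. Indeed, let $x_{vh}$ be the weight of class $h$ in $S_v$, scaled down so that the class total is $W_h$. Scaling down can only raise deadlines. Also $\sum_h2^hx_{vh}\le|S_v|$, so (8) gives the remaining constraints.

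Each program has encoding length polynomial in $\ell$, so all of them can be solved in $O(2^\ell)$ operations. Keep an optimal vertex of a program with the least value $T\le T^*$. Apart from non-negativity, there are $\ell+3n+2$ constraints. Hence only $O(\ell)$ of the $x_{vh}$ are positive.

*Step 4: Rounding.* Process the classes in order. For each positive $x_{vh}$, put unassigned blocks of class $h$ into bin $v$ for as long as their weight stays at most $x_{vh}$. Either the class is used up, or each such bin falls short by less than $2/\ell$. The set $R$ of unassigned blocks therefore satisfies
$$w(R)\le\frac12+\frac{\ell+1}{\ell}+O(\ell)\cdot\frac2\ell=O(1).$$

Bin $v$ now has weight at most $x_v\le2c$. It has at most $\sum_h2^{h+1}x_{vh}\le2^{cd_v+2c+2}$ blocks, which it received in sorted order. By Lemma 1(c), it is gathered, including the local copy of its root, by time
$$cd_v+4c+2\le D(v)+5c+2 .$$

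We can thus execute the plan with all deadlines delayed by $5c+2$. If one side of a node contains neither a block nor $o$, the transmission is skipped and the holder of the other side continues. This gives a receive sequence for $S\setminus R$ from time $t$ that ends by $T^*+5c+2$.

Finally, if $R$ is non-empty, receive it as one more message. By Lemma 1, it is ready by $w(R)+\log|S|+1\le T^*+O(1)$. The total error is $O(1)$. $\square$

### 5.2 The algorithm

**Lemma 7.** *Consider a sorted list of $N$ blocks, and let $\ell=\max(2,\lceil\log N\rceil)$. A receive sequence with error $e$ for the first $\min(N,\ell^2)$ blocks can be extended, in $O(N)$ operations, to a sequence with error $e+O(1)$ for the whole list.*

*Proof:* Assume $N>\ell^2$, and let the given sequence end at $t'$. The first $\ell^2$ blocks weigh at most $t'$ in total, so each remaining block weighs at most $t'/\ell^2$.

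If $t'<2\ell$, let $S$ be the shortest prefix of the remaining list with weight at least $2\ell$, or all of it if there is none. Its blocks weigh at most $2/\ell$, and $w(S)\le3\ell$. Receive it by Lemma 6. If $t'\geq 2\ell$, skip this step.

If blocks still remain, the time is now at least $2\ell$ and at least the weight of each of them. They are released at $\ell$, so Lemma 5 applies. Corollary 1 bounds the total error. $\square$

**Theorem 3.** *There is an absolute constant $C$ such that, for every instance of the model of Section 2.1 and every given root $r$, a tree with completion time at most $\mathrm{Opt}_r+C$ can be built in $O(p)$ operations after sorting the blocks. With a freely chosen root, the same holds with $\mathrm{Opt}+C$.*

*Proof:* Sort the non-root blocks. Let $N_0=p-1$, and for $j=0,1$ let
$$N_{j+1}=\min\big(N_j,\ \max(2,\lceil\log N_j\rceil)^2\big).$$
Then $N_2=O((\log\log p)^2)$ as $p$ grows.

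Compute an optimal receive sequence for the first $N_2$ blocks from time $\theta w_r$ by the subset recurrence of [1, Proposition 2]. In our notation it reads
$$F(t,S)=\min_{\emptyset\ne Q\subseteq S}\Big[\max\big(F(t,S\setminus Q),G(Q)\big)+1+w(Q)\Big],$$
with $G$ obtained from $F$ as in Section 2.2. Only $N_2+1$ values of $t$ are needed, namely $\theta w_i$ for these blocks and for the root. The computation takes $O(N_23^{N_2})=O(p)$ operations.

Apply Lemma 7 to extend the sequence to the first $N_1$ blocks, and again to extend it to all $N_0$ blocks. Each application adds $O(1)$ to the error. For a freely chosen root, take a processor with a largest block and use Lemma 2. $\square$

**Discussion.** Finding an optimal non-ordered tree with a freely chosen root is NP-hard for $\alpha=\beta=\gamma=1$ and integer block sizes [1, Section 4]. All completion times are then integers, so an additive error below one start-up would give an optimal tree. The same holds for a given root, since all roots can be tried. Unless P = NP, the error in Theorem 3 is therefore optimal up to a constant factor.

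Since $\mathrm{Opt}\ge\log p$, Theorem 3 also gives the approximation ratio $1+O(1/\log p)$. Using the exact recurrence when $p\le2^{C/\varepsilon}$ yields a $(1+\varepsilon)$-approximation in $O(p\log p)$ operations plus a term depending only on $\varepsilon$.

## 6 Concluding remarks

In the homogeneous, one-ported model, the worst-case cost of the ordering constraint depends on how the ranks are chosen. Given ranks can lose $(1-o(1))\log p$ start-ups, sorted ranks lose $\Theta(\sqrt{\log p})$, and ranks computed in $O(p\log p)$ operations lose $O(1)$.

These are asymptotic statements about the model. Our proof of Theorem 3 gives a constant of several hundred, the instances of Theorem 2 are far larger than any real system, and we have not implemented the constructions. The results therefore do not argue against sorting in practice.

The following questions remain open.

- What is the least additive error achievable in polynomial time? Is one start-up enough?
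- Can the constant in Proposition 1 be reduced to 1 or 2?
- Can a constant additive error be achieved by a distributed construction in which no processor knows all block sizes?
- Does Proposition 1 have an analogue for $k>1$ ports or for non-homogeneous costs?

## References

[1] J. L. Träff. On optimal trees for irregular gather and scatter collectives. *IEEE Transactions on Parallel and Distributed Systems*, 30(9):2060–2074, 2019. Numbering follows arXiv:1711.08731.

[2] J. L. Träff. Practical, linear-time, fully distributed algorithms for irregular gather and scatter. arXiv:1702.05967, 2017.

[3] J. L. Träff. Hierarchical gather/scatter algorithms with graceful degradation. In *Proc. IPDPS*, 2004.

[4] K. Dichev, V. Rychkov, and A. Lastovetsky. Two algorithms of irregular scatter/gather operations for heterogeneous platforms. In *Proc. EuroMPI*, 2010.

[5] A. Jocksch, N. Ohana, E. Lanti, V. Karakasis, and L. Villard. Optimised allgatherv, reduce_scatter and allreduce communication in message-passing systems. arXiv:2006.13112, 2020.

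[6] R. Yang. A theory of collective communications. arXiv:2612.45381.

[7] S. Khuller and Y.-A. Kim. Broadcasting in heterogeneous networks. *Algorithmica*, 48:1–21, 2007.

[8] M. C. Golumbic. Combinatorial merging. *IEEE Transactions on Computers*, C-25(11):1164–1167, 1976.

[9] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[10] G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14(4):781–798, 1985.

[11] S. L. Johnsson and C.-T. Ho. Optimum broadcasting and personalized communication in hypercubes. *IEEE Transactions on Computers*, 38(9):1249–1268, 1989.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
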